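\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}

\title{The complexity of non-stationary reinforcement learning\\ with function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadimitriou and Peng conjectured that function approximation does not remove the difficulty of updating the value of an MDP after a local change. We prove this for exactly realizable linear approximation. Suppose that the MDP has $S$ states and that $Q^*$ is, at all times, linear in $O(\log S)$ fixed and known features. An algorithm that retains $S^{o(1)}$ bits still needs $S^{1-o(1)}$ queries to the MDP per change, with no complexity assumption. Under the Orthogonal Vectors hypothesis, unrestricted memory does not give truly sublinear update time either. The number of features is optimal up to a factor $\log\log S$, and with $O(\log^2S)$ features two actions suffice. In contrast, a linear $V^*$ can be updated exactly in time polynomial in the dimension, the horizon and the number of actions. With discounting this fails, and updating a linear $V^*$ is equivalent to exact nearest neighbor search.
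\end{abstract}

\section{Introduction}

In non-stationary reinforcement learning (NSRL), the environment keeps changing after it has been solved. Papadimitriou and Peng \cite{PP23} isolated the computational core of the problem: one state-action pair of an MDP is modified, and an approximation of the optimal value has to be brought up to date. They showed, under the Strong Exponential Time Hypothesis (SETH), that this takes time nearly linear in the number $S$ of states.

Their theorem concerns arbitrary tabular MDPs. Their motivation was deep RL, where $S$ is huge and the working assumption is that the optimal value function has a short description. Under that assumption a change can only move a few weights, and one may hope to move them quickly. The paper \cite{PP23} closes by conjecturing that a similar negative result holds with function approximation.

The conjecture needs an interpretation. If the dynamics themselves are linear, then one can relearn from scratch at a cost independent of $S$ \cite{JYWJ20}, and there is nothing to prove. The assumption that corresponds to having a good architecture is \emph{realizability}: the approximator can represent the optimal value function, before and after every change.

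\emph{We prove the conjecture for the simplest architecture, a linear one, under exact realizability} (Theorem \ref{thm:main}). The features are known and never change. There are only $O(\log S)$ of them, and the horizon $H$ is polylogarithmic. Every change is announced, and the algorithm may err by $H/10$. Nevertheless, an algorithm that retains $M$ bits between changes needs $\widetilde\Omega(S/M)$ queries per change, however long it has studied the initial MDP. Solving the MDP from scratch while ignoring the features takes $\widetilde O(S)$ samples. So if the memory is polynomial in the size of the approximator, the features and all past work together save only a polylogarithmic factor. The same conclusion holds for any richer architecture that contains the linear one.

This bound is unconditional. That matters now that recent preprints report a refutation of ETH, and hence of SETH \cite{Ope26,Ring26}. For algorithms with unrestricted memory we prove the corresponding time bound under the weaker Orthogonal Vectors hypothesis.

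We also determine what happens when the linear function is $V^*$. With a finite horizon the exact value can be maintained in time and memory polynomial in the dimension, the horizon and the number of actions (Theorem \ref{thm:algo}). With discounting both lower bounds return. Moreover, truly sublinear update time is then possible \emph{if and only if} exact nearest neighbor search escapes the curse of dimensionality (Theorem \ref{thm:disc}).

\subsection*{Related work}

The closest results, apart from \cite{PP23}, concern stationary MDPs with linear optimal values. Exponential query lower bounds were proved in \cite{WAS21,WAJ21,WSG22}, and computational lower bounds in \cite{KLLM22,KLL23}. We borrow three ideas from this line: values given by the distance to a hidden vertex \cite{WAJ21}, low-degree polynomials of that distance \cite{WSG22,KLLM22}, and values that shrink geometrically along the horizon \cite{WAS21}.

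These results do not imply that updating is hard. Each of their instances hides one short vector, which an algorithm can find during preprocessing and then remember. Indeed, the class that Theorem \ref{thm:algo} shows to be easy to update is exponentially hard to solve from samples \cite{WSG22}. We need one MDP in which a few announced changes keep producing new hidden vectors, so the MDP has to compute these vectors itself. Further sources are credited in Appendix \ref{app:related}.

\subsection*{A brief overview of the main result}

As in \cite{PP23}, the MDP stores $n=2^k$ sets $C_w$, and the updates spell out a query set $X$. We arrange that at most one index $z\in\{0,1\}^k$, the \emph{witness}, has $C_z\subseteq X$. The value should be high exactly when there is a witness.

The natural MDP lets the agent choose $w$ by descending a binary tree. A node of the tree is then valuable if and only if $z$ lies below it, and these functions of $z$ span $n$ dimensions. Choosing $w$ at random avoids this, but leaves a signal of size $1/n$. Our main construction \emph{amplifies this signal by a factor $n$ while all $Q$-values stay in $O(k)$ dimensions}.

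Suppose that each bit of $z$ is available as a weak signal. Averaging these signals gives each vertex $w$ of the cube a value that decreases linearly with its distance to $z$. Now let the agent flip one bit. Every vertex other than $z$ gains the same amount. At $z$ we supply exactly that amount by letting the agent claim that $C_w\subseteq X$. The function stays linear and has been raised by a constant. By allowing claims on only half of the cube and repeating the step $O(k)$ times, we double the signal for one bit of $z$. After $k$ doublings of every bit the signal is constant. To get down to two actions, we offer a random bit at a random price, drawn from a distribution that reproduces a quadratic function exactly.

Finally, a claim is checked by testing one random element, with all future reward as collateral. This makes the value of every claim, true or false, linear in $X$. It also gives a constant gap without the distributed PCP used in \cite{PP23}.

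\section{Preliminary Definitions}

A finite horizon MDP has steps $h\in[H]$, at most $S$ states per step, $A$ actions, transitions $P_h(\cdot\mid s,a)$, rewards $r_h(s,a)\in[0,1]$ and an initial state $s_{\init}$. It changes over rounds $t=0,1,2,\dots$, and $Q^*_{t,h}$ and $V^*_{t,h}$ denote its optimal value functions in round $t$.

\paragraph{Updates.} We use the elementary updates of \cite{PP23}. An update names one state-action pair, may reset its reward, and moves a stated amount of its probability mass from one next state to another. The sequence of updates is fixed in advance and is announced to the algorithm one update at a time. After each update the algorithm outputs a number that is within $\eps$ of $V^*_{t,1}(s_{\init})$ with probability at least $2/3$.

\paragraph{Function approximation.} The instance has \emph{linear $Q^*$} in dimension $d$ if there are features $\phi_h(s,a)\in[-1,1]^d$, the same in all rounds, and weights $\theta_{t,h}\in[-H,H]^d$ such that
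\[
Q^*_{t,h}(s,a)=\langle\phi_h(s,a),\theta_{t,h}\rangle\qquad\text{for all }t,h,s,a.
\]
\emph{Linear $V^*$} is defined in the same way, with features $\psi_h(s)$. The algorithm is given the features but not the weights.

\paragraph{Bounded memory.} An algorithm with \emph{memory $M$} may inspect the whole initial MDP. It then carries at most $M$ bits into each later round. Within a round it may make \emph{queries}: a query returns a sample from $P_h(\cdot\mid s,a)$, or the exact value of one transition probability or reward. We count only queries. The features, the round number, random bits and all computation within a round are free.

\paragraph{Unrestricted memory.} Here the MDP and the features are given as tables, and we count time on a word RAM. Preprocessing time $P$ and amortized update time $u$ mean total time $O(P+Tu)$ for $T$ updates. All numbers in an instance are rationals with a common denominator of $b$ bits. In the instances of Theorem \ref{thm:main}, $b=\polylog S$.

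\section{Hardness of NSRL with linear $Q^*$}\label{sec:hard}

\begin{theorem}[Main result]\label{thm:main}
Consider NSRL with linear $Q^*$, horizon $H=O(\log^5S)$ and error $\eps=H/10$, in either of the regimes
\[
\text{\rm(I)}\quad A=O(\log S),\ d=O(\log S);\qquad\qquad\text{\rm(II)}\quad A=2,\ d=O(\log^2S).
\]
\begin{enumerate}
\item For infinitely many $S$ and every $1\le M\le S/\log^4S$, every algorithm with memory $M$ makes $\Omega\big(S/(M\log^4S)\big)$ expected queries per update on some instance. This holds amortized over arbitrarily long update sequences.
\item Assume Conjecture \ref{conj:ov}, and let $p\ge1$ and $\delta\in(0,1)$. No algorithm has preprocessing time $S^p$ and amortized update time $S^{1-\delta}$. Here the constants in the bounds on $A,d,H$ depend on $p$ and $\delta$.
\end{enumerate}
Both bounds hold for the task of telling value at least $H/4$ from value at most $H/100$.
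\end{theorem}

\begin{conjecture}[Orthogonal Vectors]\label{conj:ov}
For every $\delta>0$ there is $c$ such that no randomized algorithm solves the following problem in time $O(N^{2-\delta})$. Given families $\mB,\mC$ of $N$ subsets of $[c\log N]$, decide whether $C\subseteq B$ for some $B\in\mB$ and $C\in\mC$.
\end{conjecture}

SETH implies this conjecture \cite{Wil05}, but no converse is known. To our knowledge it remains open; see \cite{OV26} for recent algorithms.

\paragraph{Parameters.} Let $k$ be a large even integer and $n=2^k$. We call the strings $w\in\{0,1\}^k$ \emph{labels}, and write $w^i$ for $w$ with bit $i$ flipped. The data of an instance are a set $C_w\subseteq[m]$ for each label, and a set $\mW$ of \emph{live} labels.

For $X\subseteq[m]$ put $\nu_w=|C_w\setminus X|$. A \emph{witness} for $X$ is a live label with $\nu_w=0$. We call $X$ \emph{admissible} if it has at most one witness. The witness is denoted by $z$, and $D(w)$ is the Hamming distance from $w$ to $z$. For $Z\subseteq\{0,1\}^k$, let $\chi_Z=1$ if the witness exists and lies in $Z$, and $\chi_Z=0$ otherwise. Put $\chi=\chi_{\{0,1\}^k}$. A product with a factor $\chi_Z=0$ is zero, even if $D$ is undefined.

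\subsection{Construction of a hard instance}

\paragraph{Detectors.} A \emph{detector} is a layered decision process with one start state. It depends only on $k$. It has two kinds of actions:
\begin{itemize}
\item a \emph{move} is a distribution over the states of the next layer and a special outcome, \emph{quit};
\item a \emph{claim} is a pair $(w,\alpha)$, where $w$ is a label and $\alpha\in[0,1]$ is a payoff.
\end{itemize}
Every state has at least one move and at most one claim. Quitting has value $0$. The claim $(w,\alpha)$ has value $\alpha$ if $w$ is the witness, and $0$ otherwise. The value of a move is the expected value of its outcome, and the value of a state is the largest value of its actions.

A detector \emph{has rank $d_0$} if the following hold for every position of the witness, and when there is none.
\begin{itemize}
\item[(D1)] The start state has value $\sigma\chi$, for a fixed $\sigma\in[1/2,1]$.
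\item[(D2)] Each layer has a list of at most $d_0$ sets $Z$ such that every move in the layer has value $\sum_Za_Z\chi_Z$, with fixed coefficients $a_Z\in[-1,1]$.
\end{itemize}
We build two detectors, starting from the last layer and adding layers in front.

\paragraph{The last two layers.} The last layer has a \emph{leaf} for each label $w$. Its actions are to quit and to claim $(w,\alpha_0)$. The layer before it has \emph{seed states} for certain sets $Z$. The only move of such a state draws $w$ uniformly from $\{0,1\}^k$, goes to leaf $w$ if $w\in Z$, and quits otherwise. Its value is $2^{-k}\alpha_0\chi_Z$.

\paragraph{Detector I.} Consider the $2k$ half-cubes $Z_{i,\beta}=\{w:w_i=\beta\}$. A \emph{hub of strength $(a,c)$} for a half-cube $Z$ is a state of value $a\chi+c\chi_Z$. Set $\alpha_0=1/3$. Then the seed states of the half-cubes are hubs of strength $(0,2^{-k}/3)$.

A \emph{stage} starts with hubs of strength $(a,c)$ for all half-cubes. For each half-cube $Y$ in turn, it adds the following layers in front.
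\begin{enumerate}
\item For each half-cube $Z$, a \emph{mask state} with two moves. They lead to the old hub of $Z$ and to the old hub of the complement of $Y$.
\item For each label $w$, a state $u_0(w)$ with one move. It leads to the mask state of $Z_{i,w_i}$, for a uniform $i\in[k]$.
\item For $\ell=1,\dots,5k/2$, a layer of states $u_\ell(w)$. The state $u_\ell(w)$ has a move to $u_{\ell-1}(w^i)$ for each $i\in[k]$. If $w\in Y$, it also has the claim $(w,\,a+c+c\ell/k)$.
\item The new hub of $Y$. Its one move leads to $u_{5k/2}(0^k)$ or $u_{5k/2}(1^k)$, each with probability $1/2$.
\end{enumerate}
The old hubs, and the new hubs built so far, are made available in every layer of the stage by copies with a single deterministic move. There are $k$ stages. The start state has two moves, to the final hubs of $Z_{1,0}$ and $Z_{1,1}$.

\paragraph{Detector II.} For $0\le D\le k$ put
\[
f(D)=8k^2+(2k-D)(2k-D-1),\qquad\text{and for }D\ge1,\quad\rho_D=\frac{f(D-1)}{f(D)}-1.
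\]
The function $f$ is decreasing, and $8k^2\le f\le12k^2$. The next lemma supplies the prices.

\begin{lemma}[Prices]\label{lem:prices}
There are rationals $\tau_1,\dots,\tau_k\in[0,1]$ and $\mu_1,\dots,\mu_k\ge0$, computable in time $\poly(k)$, such that $\sum_j\mu_j\le9k^2$ and
\[
\sum_{j=1}^k\mu_j\max\{\rho_D-\tau_j,0\}=\frac1D\qquad\text{for all }D\in[k].
\]
\end{lemma}

Let $\eta=1/(36k^3)$, $\Lambda=k/\eta$, and $c_\ell=(1+\eta)^{\ell-\Lambda}/(16k^2)$ for $0\le\ell\le\Lambda$. Set $\alpha_0=2^kc_0f(0)$. There is a seed state for each of the $2k^2+1$ subcubes that fix at most two coordinates.

For each level $\ell$ and label $w$ we define a distribution $\mU_\ell(w)$ over the states of one layer. The distribution $\mU_0(w)$ is supported on the seed states of subcubes that contain $w$. It gives weight $9k^2-k$ to the whole cube, weight $2k$ to each subcube fixing one coordinate, and weight $2$ to each subcube fixing two. These weights sum to $f(0)$, by which we divide.

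The states of level $\ell+1$ are pairs consisting of a label $w$ and an \emph{offer}. Each has a move, \emph{decline}, with distribution $\mU_\ell(w)$. Its second action, if any, is to accept the offer. The distribution $\mU_{\ell+1}(w)$ keeps the label $w$ and draws the offer as follows.
\begin{itemize}
\item With probability $1/2$ the offer is the claim $\big(w,(1+2\eta)c_\ell f(0)\big)$.
\item For each $i,j\in[k]$, with probability $\eta\mu_j(1+\tau_j)$ the offer is to \emph{flip bit $i$ at price $j$}. This move follows $\mU_\ell(w^i)$ with probability $1/(1+\tau_j)$, and quits otherwise.
\item With the remaining probability nothing is offered.
\end{itemize}
The flips have total probability at most $18k^3\eta=1/2$, so this is well defined. The start state has one move, which draws $w$ uniformly and follows $\mU_\Lambda(w)$.

\paragraph{Horizon.} Fix a detector with $L\ge17$ layers. The MDP consists of $R=50m$ \emph{blocks} of $2L+1$ steps each, followed by a \emph{final chain} of $mL$ steps. Thus $H=R(2L+1)+mL$. Block $r$ holds a set $X_r\subseteq[m]$, which is initially empty.

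\paragraph{States.} Steps $1,\dots,L$ of a block contain the detector. Each detector state with a claim on $w$ appears in two copies, one with the claim and one without. Every move into that state enters the first copy if $w$ is live, and the second copy otherwise.

Steps $2,\dots,2L$ contain \emph{lane states} $(y,e)$, for $y\in\{0,1\}$ and $e\in\{0,\dots,m\}$. Step $2L+1$ contains \emph{audit states} $e\in\{0,\dots,m\}$. Every step has an absorbing \emph{dead state}. The initial state is the start state of block $1$.

\paragraph{Reward.} The lane state $(y,e)$ earns $y$ at steps $L+1,\dots,2L$ of its block. Each state of the final chain earns $1$. All other rewards are $0$.

\paragraph{Transitions.} Moves act as in the detector, and quitting leads to lane $(0,0)$. The claim $(w,\alpha)$ leads to a random lane $(y,e)$. Here $y=1$ with probability $\alpha$, and $e$ is drawn uniformly from $[m]$ and then replaced by $0$ if $e\notin C_w$.

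Lane $(y,e)$ continues until step $2L$ and then leads to audit state $e$. If $e\in X_r\cup\{0\}$, the audit state leads to the start of the next block, or of the final chain when $r=R$. Otherwise it leads to the dead state. Unused actions lead to the dead state with reward $0$.

\paragraph{Update sequence.} Inserting an element into $X_r$, or deleting one, is a single elementary update at an audit state. To \emph{present} a set $B\subseteq[m]$, we insert its elements into $X_1,\dots,X_R$ one at a time, read the algorithm's answer, and delete them again. This takes at most $100m^2$ updates. If $B$ is admissible then so are its subsets, so every $X_r$ is admissible throughout.

\subsection{Analysis}

The lemmas of this section are proved in Appendix \ref{app:hard}.

\begin{lemma}[Detector I]\label{lem:one}
Detector I has rank $4k+1$. It has $O(k^3)$ layers, $O(n)$ states per layer, and at most $k+1$ actions per state.
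\end{lemma}

\begin{lemma}[Detector II]\label{lem:two}
Detector II has rank $2k^2+1$. It has $O(k^4)$ layers, $O(nk^2)$ states per layer, and at most two actions per state.
\end{lemma}

\begin{lemma}[Values of the MDP]\label{lem:mdp}
Suppose that the detector has rank $d_0$. There are features of dimension $d_0+m+2$, independent of $\mW$ and of $X_1,\dots,X_R$, in which $Q^*$ is linear whenever all $X_r$ are admissible. In that case the optimal value is at most $H/100$ if no $X_r$ has a witness, and at least $H/4$ if every $X_r$ has one.
\end{lemma}

For $m=O(k)$, the two detectors therefore give the two regimes of Theorem \ref{thm:main}. The MDP and its features can be written down in time $n\poly(k,m)$. The unconditional bound also uses a standard direct product estimate.

\begin{lemma}[Many searches]\label{lem:product}
Split the labels into $K\le n/2$ buckets of equal size. Independently for each bucket $j$, choose a uniform label $w_j$ in it and a uniform bit $b_j$. Let $\mW=\{w_j:b_j=1\}$. A deterministic procedure that asks at most $n/280$ questions of the form ``is $w$ live?'' guesses at least $0.6K$ of the bits correctly with probability at most $2^{1-K/200}$.
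\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $K$ be the least power of two with $K\ge200(M+5)$. Since $S=O(nk^2)$, we have $K\le n/2$ for large $k$. Take $m=2k$ and distinct $k$-element sets $B_1,\dots,B_K\subseteq[m]$. Put $C_w=B_j$ for all $w$ in bucket $j$, and draw $\mW$ as in Lemma \ref{lem:product}. Each $B_j$ is admissible, and it has a witness if and only if $b_j=1$.

An \emph{epoch} presents $B_1,\dots,B_K$ in turn, using $O(Mk^2)$ updates. The update sequence repeats this epoch any number of times. The features and the updates are independent of $\mW$. By Lemma \ref{lem:mdp}, comparing the answer for $B_j$ with $H/8$ gives a guess for $b_j$ that is correct with probability at least $2/3$. By Markov's inequality, with probability at least $1/6$ the epoch yields at least $0.6K$ correct guesses.

The set $\mW$ affects only which copy of a state is entered. Hence each query can be simulated with independent random bits and at most one question ``is $w$ live?''. Fix an epoch and all random bits other than the choice of the $w_j$ and $b_j$. Each of the $2^M$ possible memory contents at the start of the epoch then defines a deterministic procedure, which we stop after $n/280$ questions. By Lemma \ref{lem:product}, the probability that any of these procedures makes $0.6K$ correct guesses is at most $2^{M+1-K/200}\le1/16$.

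So with probability at least $1/6-1/16$ the algorithm makes more than $n/280$ queries in the epoch. Summing over epochs, some choice of $\mW$ forces $\Omega(n/(Mk^2))=\Omega(S/(M\log^4S))$ expected queries per update.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Take $c$ from Conjecture \ref{conj:ov} for the exponent $\delta/(3p)$, and let $\mB,\mC$ be an instance over $m=c\log N$ elements. Assume first that at most one pair satisfies $C\subseteq B$.

Let $k$ be the largest even integer with $n=2^k\le N^{1/(2p)}$, so that $m=O(k)$. Split $\mC$ into $\lceil N/n\rceil$ groups of at most $n$ sets. For each group, build the MDP whose live labels carry the sets of the group, and present every $B\in\mB$. All presented sets are admissible. By Lemma \ref{lem:mdp}, the majority answers of $O(\log N)$ independent runs decide the instance with high probability. The total time is
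\[
\frac Nn\big(n^p+Nn^{1-\delta}\big)\polylog N\le N^{2-\delta/(2p)}\polylog N.
\]

We remove the assumption by isolation, as in \cite{VV86}. If each of $s$ items is kept with probability $q$, where $1/4<sq\le1/2$, then exactly one is kept with probability at least $sq(1-sq)\ge1/8$. For every rate $q=2^{-i}$ with $1\le i\le\lceil\log_2N\rceil+1$, subsample $\mB$. For each result, subsample $\mC$ at every such rate. If the instance has a containment, then with probability at least $1/64$ one of these $O(\log^2N)$ subinstances has exactly one. If it has none, then neither does any subinstance.

We repeat this $200$ times, run the procedure above on each subinstance with a time limit, and accept if some run accepts. Linearity can fail only when the original instance has a containment, and then accepting is correct. The total time is $O(N^{2-\delta/(3p)})$, a contradiction.
\end{proof}

\begin{remark}[The dimension is nearly optimal]
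Let $\eps\le1$, and cut $[-1,1]^d$ into cells of side $\eps/(2dH^2)$. Two pairs at the same step whose features share a cell have $Q^*$-values within $\eps/(2H)$ in every round. Sampled backward induction on one representative per cell and step therefore gives an $\eps$-approximation in time $A(dH/\eps)^{O(d)}\polylog S$. This is standard aggregation; compare \cite{KLL23}. For polylogarithmic $A,H,1/\eps$, it takes time $S^{o(1)}$ as soon as $d=o(\log S/\log\log S)$.
\end{remark}

\section{NSRL with linear $V^*$}\label{sec:v}

With a finite horizon, linearity of $V^*$ makes updates cheap.

\begin{theorem}[Efficient algorithm, finite horizon]\label{thm:algo}
For NSRL with linear $V^*$ there is a deterministic algorithm, with polynomial preprocessing time, that maintains the exact optimal value. Its memory and its worst-case update time are $\poly(d,H,A,b,\log S)$, and it makes no queries.
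\end{theorem}

The algorithm chooses at most $d$ \emph{anchor} states per step, whose features span those of all states at that step. For each action at an anchor, it stores the expected feature vector of the next state. After an update it corrects at most one of these vectors and reruns backward induction on the anchors alone. Extrapolation from anchors can magnify errors exponentially in $H$, which defeats this method when transitions are sampled. Announced updates keep the stored vectors exact, so the only cost is in the length of the numbers.

Now consider an MDP with one state space, discount factor $\gamma$, and $\Gamma=1/(1-\gamma)$. Linearity is defined as before, with weights in $[-\Gamma,\Gamma]^d$. There is no last step from which to start the induction, and the problem becomes hard again.

\begin{theorem}[Discounted MDPs]\label{thm:disc}
Both lower bounds of Theorem \ref{thm:main} hold for discounted NSRL with linear $V^*$, with $A,d,\Gamma=O(\log^2S)$ and $\eps=1/3$. Moreover, the following statements about randomized algorithms with polynomial preprocessing time are equivalent.
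\begin{itemize}
\item[(a)] For some $\delta>0$, discounted NSRL with linear $V^*$ can be solved with worst-case update time $(SA)^{1-\delta}\poly(d,\Gamma,1/\eps,b)$.
\item[(b)] The same is true on instances where both $V^*$ and $Q^*$ are linear.
\item[(c)] For some $\delta>0$, an exact Hamming nearest neighbor among $n$ points of $\{0,1\}^m$ can be found with query time $n^{1-\delta}\poly(m)$.
\end{itemize}
\end{theorem}

The belief that (c) is false is a form of the curse of dimensionality conjecture; see \cite{BOR99}. The equivalence shows that, for unrestricted memory, the lower bound cannot be made unconditional without proving that conjecture. Both theorems are proved in Appendix \ref{app:v}.

\section{Discussion}

A short description of the optimal value function does not make it cheap to track. In our instances $Q^*$ is given by polylogarithmically many weights, and the changes touch polylogarithmically many pairs. Yet finding the new weights costs essentially as much as solving a tabular MDP. Guarantees for continual learning therefore need structure beyond realizability of $Q^*$, and Theorem \ref{thm:algo} gives one example of such structure.

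Three questions remain. We do not know whether two actions and $O(\log S)$ features can be achieved together. Our discounted instances have $O(\log^2S)$ actions, and the case of linear $V^*$ with discounting and two actions is open. Finally, our unconditional bound weakens as the memory grows, and says nothing once $M$ is close to $S$.

\appendix

\section{Additional related work}\label{app:related}

Non-stationary MDPs with linear dynamics have been studied through dynamic regret \cite{TV20,ZCVJ20}, and the reuse of samples under sparse changes is studied in \cite{MMT26}. Memory lower bounds for continual classification appear in \cite{CPP22}.

Several of our auxiliary tools are classical. The union bound over memory contents at the start of an epoch is the method of Borodin and Cook \cite{BC82}. Planning from a few representative states appears, under a convexity assumption that we do not need, in \cite{SS20}. The reduction to nearest neighbor search solves the approximate linear program of \cite{SS85} by the relaxation method \cite{Agm54}.

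\section{Missing proofs from Section \ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma \ref{lem:prices}]
Let $g(y)=2y/(8k^2+y(y-1))$, so that $\rho_D=g(2k-D)$. On $[1,2k]$ we have $0<g<1$, and
\[
g'(y)=\frac{2(8k^2-y^2)}{(8k^2+y(y-1))^2}
\]
is decreasing and at least $1/(18k^2)$. So $g$ is increasing and concave there, and $\rho_1>\dots>\rho_k>0$. Put $\rho_{k+1}=0$.

Let $G$ be the piecewise linear function with $G(0)=0$ and $G(\rho_D)=1/D$ for $D\in[k]$. Let $s_D$ be its slope on $[\rho_{D+1},\rho_D]$. For $D<k$,
\[
1/s_D=D(D+1)\big(g(2k-D)-g(2k-D-1)\big),
\]
which is nondecreasing in $D$ by concavity. Concavity also gives
\[
1/s_k=kg(k)\ge k\big(g(k)-g(1)\big)\ge k(k-1)\big(g(k+1)-g(k)\big)=1/s_{k-1}.
\]
Hence $s_1\ge\dots\ge s_k>0$. Put $s_{k+1}=0$, $\tau_j=\rho_{j+1}$ and $\mu_j=s_j-s_{j+1}\ge0$. The function $x\mapsto\sum_j\mu_j\max\{x-\tau_j,0\}$ vanishes at $0$ and has slope $\sum_{j\ge D}\mu_j=s_D$ on $[\rho_{D+1},\rho_D]$. It therefore equals $G$. Finally, $\sum_j\mu_j=s_1=1/(2(\rho_1-\rho_2))\le9k^2$.
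\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Consider a stage that starts with strength $(a,c)$, and a half-cube $Y$ with complement $\overline Y$. The mask state of $Z$ has value
\[
a\chi+c\max\{\chi_Z,\chi_{\overline Y}\}=(a+c)\chi-c\chi_{Y\setminus Z}.
\]
We show by induction on $\ell$ that $u_\ell(w)$ has value
\begin{equation}\label{eq:walk}
(a+c)\chi+\frac ck\,\chi_Y\big(\ell-D(w)\big).
\end{equation}
For $\ell=0$ this follows from the identity
\begin{equation}\label{eq:dist}
\chi_YD(w)=\sum_{i=1}^k\chi_{Y\setminus Z_{i,w_i}}.
\end{equation}
For $\ell\ge1$ there are three cases.
\begin{itemize}
\item If $\chi_Y=0$, all moves have value $(a+c)\chi$. Claims are made only on labels in $Y$, so they have value $0$.
\item If $z\in Y$ and $w\ne z$, the best move flips a bit in which $w$ differs from $z$. Its value is \eqref{eq:walk}, and a claim on $w$ has value $0$.
\item If $w=z\in Y$, the claim has value $a+c+c\ell/k$, which is \eqref{eq:walk}. Every move has a smaller value.
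\end{itemize}
Since $D(0^k)+D(1^k)=k$, the new hub of $Y$ has value $(a+c)\chi+2c\chi_Y$. So a stage turns strength $(a,c)$ into $(a+c,2c)$, and the relation $a=c-2^{-k}/3$ is preserved. After $k$ stages $c=1/3$. The start state then has value $(2/3-2^{-k}/3)\chi$, which proves (D1).

Every stage starts with $a\le c\le1/6$, so every payoff is at most $9c/2\le3/4$. For (D2), each layer involves at most one $Y$. By \eqref{eq:walk} and \eqref{eq:dist}, the values of its moves are combinations of $\chi$, the $2k$ quantities $\chi_Z$ and the $2k$ quantities $\chi_{Y\setminus Z}$, with coefficients in $[-1,1]$. The number of layers is $2k^2(5k/2+3)+3$, and each has at most $n+4k$ states.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Since $(1+\eta)^{\Lambda}\ge2^k$ and $f(0)\le12k^2$, all payoffs are at most $\frac34(1+2\eta)\le1$. We show by induction that the expected value of a state drawn from $\mU_\ell(w)$ is
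\begin{equation}\label{eq:lottery}
c_\ell\,\chi\,f(D(w)).
\end{equation}
If there is no witness then all values are $0$. So assume that there is one, and write $D=D(w)$.

Let $v=k-D$ be the number of coordinates in which $w$ agrees with $z$. Expanding the definition of $f$ gives
\[
f(D)=(9k^2-k)+2kv+2\binom v2.
\]
This is the total weight of the subcubes that contain both $w$ and $z$. So $\mU_0(w)$ has value $2^{-k}\alpha_0f(D)/f(0)=c_0f(D)$.

At level $\ell+1$, declining has value $c_\ell f(D)$. We compute the expected gain from being allowed to accept. Flipping a bit in which $w$ agrees with $z$ gains nothing, because $f$ is decreasing. If $D=0$, only the claim gains, and it contributes $\frac12\cdot2\eta c_\ell f(0)=\eta c_\ell f(0)$. If $D\ge1$, the claim gains nothing. Each of the $D$ bits in which $w$ differs from $z$ contributes
\[
\sum_j\eta\mu_j(1+\tau_j)\,c_\ell\max\Big\{\frac{f(D-1)}{1+\tau_j}-f(D),\,0\Big\}
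=\eta c_\ell f(D)\sum_j\mu_j\max\{\rho_D-\tau_j,0\}=\frac{\eta c_\ell f(D)}D,
\]
by Lemma \ref{lem:prices}. In both cases the total gain is $\eta c_\ell f(D)$. This proves \eqref{eq:lottery} for $\ell+1$.

For uniform $w$, the distribution of $D(w)$ does not depend on $z$. So the start state has value $\sigma\chi$ with $\sigma=\E f(D)/(16k^2)\in[1/2,3/4]$, which is (D1). By the base case, $\chi f(D(w))/f(0)$ is a fixed convex combination of the $\chi_Z$ over the $2k^2+1$ seed subcubes. Together with \eqref{eq:lottery} and $c_\ell f(0)\le1$, this gives (D2). There are $\Lambda+3$ layers, each with at most $n(k^2+2)$ states.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mdp}]
Let $W_r$ be the optimal value at the start of block $r$, and let $W_{R+1}=mL$ be the value of the final chain. We proceed backwards through the blocks, maintaining $W_r\ge mL$. Fix $r$ and write $W=W_{r+1}$. Let $x_e=1$ if $e\in X_r\cup\{0\}$, and $x_e=0$ otherwise. The quantities $\nu_w$ and $\chi_Z$ refer to $X_r$.

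Audit state $e$ has value $Wx_e$. Lane $(y,e)$ at step $j$ has value $y\min\{L,2L+1-j\}+Wx_e$. Hence quitting is worth $W$, and the claim $(w,\alpha)$ has $Q^*$-value
\begin{equation}\label{eq:claim}
\alpha L+\Big(1-\frac{|C_w|}m\Big)Wx_0+\frac1m\sum_{e\in C_w}Wx_e=W+\alpha L-\frac{W\nu_w}m.
\end{equation}
If $\nu_w=0$ this is $W+\alpha L$. Otherwise it is at most $W$, because $W\ge mL$.

Every detector state has a move, and every move is worth at least $W$. In a copy that moves can enter, a claim on $w$ is present only if $w$ is live. So such a claim can raise the value of its state only if $w$ is the witness. By induction over the layers, each copy that moves can enter has value $W+Lv$, where $v$ is the value of the state in the detector. Likewise each move, in either copy, has $Q^*$-value $W+Lv$, where $v$ is its value in the detector. By (D1),
\begin{equation}\label{eq:block}
W_r=W_{r+1}+\sigma L\chi.
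\end{equation}

At each step of block $r$, take as weights the numbers
\[
L,\qquad Wx_0,\dots,Wx_m,\qquad L\chi_Z\ \ (Z\text{ in the list of the layer, if there is one}).
\]
They lie in $[0,H]$. The formulas above and (D2) express every $Q^*$-value as a combination of these weights with coefficients in $[-1,1]$. This includes the claims in copies that are never entered, since \eqref{eq:claim} holds for them too. The coefficients depend only on the detector and the sets $C_w$, and we take them as the features. Unused actions and the dead state get the zero vector. On the final chain we use the single weight $H$.

If no $X_r$ has a witness, then \eqref{eq:block} gives $W_1=mL\le H/100$. If all do, then $W_1\ge mL+RL/2$. This is at least $H/4=RL/2+R/4+mL/4$, because $R=50m\le3mL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
We give the procedure more information: when it asks about $w_j$, it is told that it has found $w_j$, and it is told $b_j$. Call a question \emph{early} if fewer than $n/(2K)$ questions have been asked in its bucket before. At most $K/140$ buckets receive a question that is not early.

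Given the past, an early question finds a new $w_j$ with probability at most $2K/n$. The number of such finds is thus dominated by a binomial variable of mean at most $K/140$. By the Chernoff bound, it reaches $6K/140$ with probability at most $2^{-6K/140}$. Outside this event, fewer than $K/20$ of the labels $w_j$ are found.

Given all the answers, the bits of the other buckets are independent and uniform. By Hoeffding's inequality, at least $0.55K$ of them are guessed correctly with probability at most $e^{-K/200}$. The two probabilities sum to at most $2^{1-K/200}$.
\end{proof}

\section{Missing proofs from Section \ref{sec:v}}\label{app:v}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
For each step $h$, choose a set $I_h$ of at most $d$ states whose features form a basis for the span of all features at that step. Write $\psi_h(s)=\sum_{u\in I_h}\lambda_h(s,u)\psi_h(u)$. By linearity, in every round
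\begin{equation}\label{eq:anchor}
V^*_h(s)=\sum_{u\in I_h}\lambda_h(s,u)V^*_h(u).
\end{equation}
For $s\in I_h$, each action $a$ and each $u\in I_{h+1}$, store $r_h(s,a)$ and
\[
g_h(s,a,u)=\sum_{s'}P_h(s'\mid s,a)\lambda_{h+1}(s',u).
\]
An update outside the anchors changes nothing that is stored. Suppose that an update at an anchor pair $(s,a)$ moves mass $q$ from $s'$ to $s''$. Then we record the new reward and add $q(\lambda_{h+1}(s'',u)-\lambda_{h+1}(s',u))$ to $g_h(s,a,u)$. The coefficients are found by solving two linear systems of size at most $d$. Then, for $h=H,\dots,1$ and $s\in I_h$, we compute
\[
V_h^*(s)=\max_a\Big\{r_h(s,a)+\sum_{u\in I_{h+1}}g_h(s,a,u)V^*_{h+1}(u)\Big\},
\]
where $I_{H+1}$ is empty. This is the Bellman equation combined with \eqref{eq:anchor}. One more use of \eqref{eq:anchor} gives $V^*_1(s_{\init})$.

An update takes $O(d^3+HAd^2)$ arithmetic operations. By Cramer's rule, for each $h$ the numbers $\lambda_h(s,u)$ have $\poly(d,b)$ bits and a common denominator of that length. The same holds for the $g_h(s,a,u)$. Each step of the recursion thus adds $\poly(d,b)$ bits to the common denominator of the values, which lie in $[0,H]$. All numbers have $\poly(d,H,b)$ bits.
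\end{proof}

For Theorem \ref{thm:disc} we generalize the notion of a witness. Fix a radius $0\le\rho\le m-2$. A witness is now a live label with $\nu_w\le\rho$. The set $X$ is admissible if it has no witness, or has exactly one witness $z$ and $\nu_z=\rho$. Radius $0$ gives the earlier definitions.

\begin{lemma}[Discounted instance]\label{lem:disc}
Let $k\ge8$. There is a discounted MDP with $n+m+4$ states, $k^2+1$ actions and $\Gamma=km$, in which changing one element of $X$ is an elementary update. For admissible $X$, both $V^*$ and $Q^*$ are linear in fixed features of dimension $2k^2+m+2$, and the features for $V^*$ do not depend on $\mW$. The optimal value is one of two known numbers, which differ by at least $1$, according to whether $X$ has a witness.
\end{lemma}

\begin{proof}
There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. All other rewards are $0$, and unused actions lead to $\bot$. Audit state $e\in\{0,\dots,m\}$ leads to $\top$ if $e\in X\cup\{0\}$, and to $\bot$ otherwise. There is a state for each label, and the initial state leads to a uniform label. Put
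\[
\Delta=\frac{\gamma^2\Gamma}m,\qquad\beta=\Delta(m-\rho-1),\qquad\kappa=\frac{\Delta}{k(k+1)}.
\]
A label $w$ has the following actions.
\begin{itemize}
\item If $w$ is live, it has a claim. The claim draws $e\in[m]$ uniformly, replaces it by $0$ if $e\notin C_w$, and goes to audit state $e$. Its $Q^*$-value is $\Delta(m-\nu_w)$. This equals $\beta+\Delta$ for the witness and is at most $\beta$ otherwise.
\item For $i,j\in[k]$, action $(i,j)$ goes to $w^i$ with probability $(1-1/j)/\gamma$. It goes to $\top$ with probability $(\beta-\kappa j(j-1))/(j\gamma\Gamma)$, and otherwise to $\bot$.
\end{itemize}
The second probability is nonnegative because $\beta\ge\Delta$. Since $\beta\le\Gamma(1-1/m)$, the two probabilities sum to at most $(1-1/(jm))/\gamma\le1$.

We check that the Bellman equation is solved by
\[
V(w)=\beta+\kappa\chi\,y(y-1),\qquad\text{where }y=k+1-D(w).
\]
For any $V$, action $(i,j)$ has value $\beta+(1-1/j)(V(w^i)-\beta)-\kappa(j-1)$. If there is no witness, the maximum over all actions is $\beta$, attained at $j=1$. If $w=z$, the claim has value $\beta+\Delta=V(z)$, and no action has a larger value. If there is a witness and $w\ne z$, then $y\in[k]$, and the best neighbor has value $\beta+\kappa y(y+1)$. Moving to it with parameter $j$ has value
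\[
\beta+\kappa\Big[\Big(1-\frac1j\Big)y(y+1)-(j-1)\Big]=V(w)-\kappa\,\frac{(j-y)(j-y-1)}j.
\]
This is at most $V(w)$, with equality at $j=y$. The claim is worth at most $\beta\le V(w)$. So $V=V^*$.

The quantity $\chi y(y-1)/(k(k+1))$ is the average of $\chi_Z$ over the $k(k+1)/2$ subcubes through $w$ that fix one or two coordinates. Hence $V^*$ is linear, with weights $\Gamma$, the numbers $\Gamma\mathbf 1\{e\in X\}$, and the numbers $\Gamma\chi_Z$ for subcubes fixing at most two coordinates. The pairs that are updated have $Q^*=V^*$. All other pairs have $Q^*=r+\gamma PV^*$ with $r$ and $P$ fixed. So $Q^*$ is linear too.

For a uniform label, $y-1$ is binomial with parameters $k$ and $1/2$, so $\E[y(y-1)]=k(k+3)/4$. A witness therefore raises the initial value from $\gamma\beta$ by a fixed amount, which is at least $\gamma\Delta/4=\gamma^3k/4\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
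A query to the MDP of Lemma \ref{lem:disc} depends on the liveness of at most one label. So both parts of the proof of Theorem \ref{thm:main} apply, with Lemma \ref{lem:disc} for $\rho=0$ in place of Lemma \ref{lem:mdp}. It remains to prove the equivalence. Clearly (a) implies (b).

\medskip\noindent\textbf{(b) implies (c).} We may assume that $m\ge2$ and that the points are distinct, so $\log_2n\le m$. Encode a point $x$ by the set $\{(i,x_i):i\in[m]\}$, in a universe of size $2m$. If $C_w$ encodes a data point and $X$ encodes the query, then $\nu_w$ is their Hamming distance.

For each radius $\rho<m$ and each rate $2^{-i}$ with $1\le i\le m+1$, choose the live labels by subsampling the points at that rate. Preprocess the MDP of Lemma \ref{lem:disc} with $X=\emptyset$. We use $\poly(m)$ independent subsamples, and take the majority of $\poly(m)$ independent runs on each. Given a query, we insert its $m$ elements into every instance and read the answers. We then undo all memory writes. A run that exceeds its time bound is stopped. We report the least $\rho$ for which some subsample indicates a witness, or $m$ if there is none.

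Let $\rho^*$ be the distance from the query to its nearest neighbor. For $\rho<\rho^*$ there is never a witness, so the answers are negative with high probability. For $\rho=\rho^*<m$, with high probability some subsample keeps exactly one nearest neighbor. In that instance $X$ is admissible throughout, since insertions only decrease $\nu_w$, and the answer is positive with high probability. The answers for larger radii do not matter.

So we obtain $\rho^*$ in time $n^{1-\delta}\poly(m)$. To obtain a nearest point as well, we build this structure for every dyadic interval of the list of points and use binary search.

\medskip\noindent\textbf{(c) implies (a).} For each pair $(s,a)$ define the \emph{slack}
\[
F_{s,a}(\theta)=\Big\langle\psi(s)-\gamma\sum_{s'}P(s'\mid s,a)\psi(s'),\ \theta\Big\rangle-r(s,a).
\]
An update changes one slack, whose coefficients can be corrected in $O(d)$ operations. At the true weights $\theta^*$ all slacks are nonnegative. Conversely, suppose that all slacks at $\theta$ are at least $-\xi$. Then the function $\langle\psi(\cdot),\theta\rangle+\xi\Gamma$ dominates its Bellman backup, and hence dominates $V^*$. Put $\xi=\eps/(2\Gamma)$.

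For a threshold $v$, add the slack $v-\langle\psi(s_{\init}),\theta\rangle$ and run the following procedure from $\theta=0$. Find a slack whose value at $\theta$ is within $\xi/2$ of the smallest. If that value exceeds $-\xi/2$, accept. Otherwise add $\frac{\xi}{8d}g$ to $\theta$, where $g$ is the gradient of that slack, and repeat. Reject after more than $16d^2\Gamma^2/\xi^2$ steps.

Suppose that $v\ge V^*(s_{\init})$. In each step $\langle g,\theta^*-\theta\rangle\ge\xi/2$ and $\|g\|_2^2\le4d$, so $\|\theta-\theta^*\|_2^2$ drops by at least $\xi^2/(16d)$. It starts at no more than $d\Gamma^2$, so the procedure accepts. Conversely, if the procedure accepts then all slacks are at least $-\xi$. This gives $v\ge V^*(s_{\init})-\xi(1+\Gamma)\ge V^*(s_{\init})-\eps$. The least accepted $v\in\{0,\eps,2\eps,\dots\}$ is therefore a valid answer. We find it with $\poly(d,\Gamma,1/\eps)$ searches for a nearly smallest slack.

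Each search minimizes an inner product of vectors in dimension $d+1$ with polynomially bounded entries. The extra slack is checked directly. After scaling and rounding, which changes each slack by at most $\xi/4$, the entries are integers in $[-U,U]$ with $U=\poly(d,\Gamma,1/\eps)$. For such an integer $x$, let $e(x)\in\{\pm1\}^{2U}$ have sum $2x$. Then
\[
\langle e(x)\otimes\mathbf 1,\ -\mathbf 1\otimes e(x')\rangle=-4xx'.
\]
Concatenating these encodings turns the search into a Hamming nearest neighbor query in dimension $m=4U^2(d+1)$.

Let $N=SA$, and suppose that the structure in (c) has preprocessing time $n^p\poly(m)$, with $p\ge1$. Split the slacks into groups of size $\lceil N^{1/(2p)}\rceil$. Keep $O(m+\log N)$ independent structures for each group, and use the closest point that any of them returns. By a union bound, in a given round all groups answer all $2^m$ possible queries correctly with probability at least $2/3$. So the searches may be adaptive. An update rebuilds one group, in time $N^{1/2}\poly(m,\log N)$. A search queries all groups, in time $N^{1-\delta/(2p)}\poly(m,\log N,b)$. This proves (a).
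\end{proof}

\end{document}
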